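\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Overlapping Tomography of Almost All $k$-Qubit Marginals\\ of a Large System Takes $\Theta(k2^k/\eps^2)$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning a state of $k$ qubits to trace-norm error $\eps$ takes about $10^k/\eps^2$ copies with single-qubit measurements, and $4^k/\eps^2$ with the most general entangled measurement. We show that a typical $k$-qubit part of a large system is exponentially cheaper. For \emph{every} state of $n$ qubits, with $n$ at least a fixed polynomial in $k/\eps$, a total of $\mathcal{O}(k2^k/\eps^2)$ rounds of random single-qubit Pauli measurements determines $99\%$ of the $k$-qubit reduced density matrices. For small $\eps$ this is optimal up to a universal constant, even among measurements entangled across all copies. The qubits outside a subsystem are essential, since the same measurements need $\Omega(k3^k/\eps^2)$ rounds if only the outcomes inside it are used. The optimal estimator is not known to be efficient, but a polynomial-time estimator loses only a factor of $k$, for a larger polynomial threshold on $n$. At fixed small error, the number of random Pauli rounds needed is $2^{k+o(k)}$ if and only if $k=o(n)$.
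\end{abstract}

\maketitle

\section{Introduction}

An experiment which reads out $n$ qubits in parallel gathers data on all $\binom nk$ subsystems of size $k$ at once. Cotler and Wilczek \cite{CW} turned this observation into quantum overlapping tomography, which recovers every $k$-qubit reduced density matrix, or marginal, from $e^{\mathcal{O}(k)}\log^2 n$ rounds of single-qubit measurements. Later work reduced the dependence on $n$ to one logarithm \cite{EHF,HKP,Yu} and optimized the number of settings \cite{BBO,Hansenne}. What now limits the method is the exponential in $k$. For error $\eps$ in trace norm, Yu's bound is $\mathcal{O}(10^k\log\binom nk/\eps^2)$ rounds \cite{Yu}.

That exponential comes from ordinary tomography. A $k$-qubit state costs $\Omega(10^k/(\sqrt k\,\eps^2))$ copies with single-qubit measurements \cite{ADLY}, $\Theta(8^k/\eps^2)$ with arbitrary single-copy measurements \cite{Chen}, and $\Theta(4^k/\eps^2)$ with collective measurements \cite{OW,Haah}. An arbitrary state can be placed on one subsystem, so these bounds apply to any protocol that must get every marginal right. They suggest that the best one can hope for is to learn many marginals for the price of one.

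We show that almost all of the marginals together cost exponentially \emph{less} than one isolated $k$-qubit state, with no assumption on the global state. Call a protocol \emph{$(\eps,\delta)$-accurate} if it outputs matrices $\hat\rho_S$, one for each $k$-element set $S\subseteq[n]$, such that for every $n$-qubit state $\rho$,
\begin{equation}
\Pr\big[\,\|\hat\rho_S-\rho_S\|_1>\eps\,\big]\le\delta .
\end{equation}
The probability is over the measurement results and an independent, uniformly random $S$. Thus $\delta$ bounds the expected fraction of inaccurate marginals. In a \emph{random Pauli round}, each qubit of one copy is measured in the $x$, $y$ or $z$ basis, chosen uniformly and independently. Throughout, $C,c,\eps_0$ are positive universal constants and logarithms are natural.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $0<\delta\le1/3$. There is an $(\eps,\delta)$-accurate protocol using $N$ random Pauli rounds whenever
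\begin{equation}\label{eq:main}
N\ge C\,\frac{k\,\big(2^k+\log(1/\delta)\big)}{\eps^2}
\qquad\text{and}\qquad
n\ge C\,\frac{k^3}{\eps^2\delta^2}\,\log^3\frac{k}{\eps\delta}\,.
\end{equation}
\end{theorem}

For example, once $n$ exceeds a fixed polynomial in $k/\eps$, the inaccurate fraction can be made $n^{-1/3}$ with $\mathcal{O}(k(2^k+\log n)/\eps^2)$ rounds. For constant $\delta$ the rate is within a factor $k$ of the cost of learning a classical distribution on $k$ bits from noiseless samples. The next result shows that this factor is necessary, and so are the outcomes outside $S$.

\begin{theorem}\label{thm:lower}
Let $n\ge k$ and $0<\eps\le\eps_0$.
(a) Every $(\eps,1/3)$-accurate protocol uses at least $c\,k2^k/\eps^2$ copies, even if it measures all copies jointly.
(b) If it uses random Pauli rounds and computes each $\hat\rho_S$ only from the data recorded on $S$, it needs at least $c\,k3^k/\eps^2$ rounds.
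\end{theorem}

The estimator behind Theorem~\ref{thm:main} involves a search which we do not know how to carry out efficiently. A second estimator runs in polynomial time and reaches much larger subsystems.

\begin{theorem}\label{thm:eff}
Let $n\ge2k$, $N\ge2^k$ and $1\le r\le k$. From $N$ random Pauli rounds one can compute any requested $\hat\rho_S$ in time $\mathrm{poly}(n,N)$, so that for every $\rho$, on average over the data and $S$,
\begin{equation}\label{eq:eff}
\E\,\|\hat\rho_S-\rho_S\|_1\le\Big(\frac{Ck}{r}\Big)^{r}\left[\sqrt{\frac{2^k}{N}}+\Big(\frac{\log N}{n}\Big)^{r/4}\right].
\end{equation}
\end{theorem}

With $r=1$ this gives average error $\eps$ from $N=\mathcal{O}(k^22^k/\eps^2)$ rounds, provided $n$ is at least a constant times $k^4\eps^{-4}\log N$. Letting $r$ grow gives one direction of our last result.

\begin{theorem}\label{thm:iff}
Fix $0<\eps\le\eps_0$ and let $k\to\infty$ with $n=n(k)\ge k$. The least number of random Pauli rounds in an $(\eps,1/3)$-accurate protocol is $2^{k+o(k)}$ if and only if $k/n\to0$.
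\end{theorem}

The mechanism is as follows. We view the record of one round as a hidden product state plus noise. If the hidden states were known, about $2^k$ of them would determine a typical marginal. The usual estimator multiplies $k$ noisy factors, which raises $2^k$ to $10^k$. We instead denoise the entire $N\times n$ table of outcomes first, and multiply afterwards. The hidden states themselves cannot be recovered. We prove that any table of states whose residual passes certain tests of randomness predicts nearly the same marginals as the hidden one.

Several earlier ideas are close to this. Brand\~ao and Harrow \cite{BH}, building on Raghavendra and Tan \cite{RT}, showed that conditioning on measurement outcomes makes typical marginals nearly product. Our Lemma~\ref{lem:bias} is a statement of that kind. Such statements give a decomposition, but do not say how to estimate it from few copies. Wang, Dechant, Patel and Tura \cite{Wang} found numerically that semidefinite compatibility constraints between overlapping marginals reduce shot noise. Vermersch \emph{et al.} \cite{CRM} lower the variance of randomized measurements using a known approximation to the state. Rouz\'e and Stilck Fran\c{c}a \cite{RF} learn averaged local observables with polynomial dependence on locality, for special classes such as high-temperature Gibbs states. We know of no earlier bound below $4^k$ for the typical marginals of an arbitrary state.

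Section~\ref{sec:review} sets up the decomposition into signal and noise. Section~\ref{sec:prob} proves Theorem~\ref{thm:main}, Section~\ref{sec:eff} gives the polynomial-time protocol, and Section~\ref{sec:lower} contains the lower bounds. We then discuss what the results mean for experiments. One moment estimate is left to the Appendix.

\section{Review of Random Pauli Measurements}\label{sec:review}

We write $\|\cdot\|_q$ for the Schatten $q$-norm. A traceless Hermitian $2\times2$ matrix $R=v\cdot\sigma/2$ has Bloch vector $v$, with $\|R\|_1=|v|$ and $\|R\|_2^2=|v|^2/2$. On $k$ qubits, $\|\cdot\|_1\le2^{k/2}\|\cdot\|_2$.

Suppose that in round $t$, qubit $i$ is found in the Pauli eigenstate $|e\rangle$. Following \cite{HKP}, we record the matrix
\begin{equation}
X_{ti}=3|e\rangle\langle e|-\one ,
\end{equation}
which has unit trace and a Bloch vector of length $3$. For any $N\times n$ array $R$ of $2\times2$ matrices, write $R_{t,A}=\bigotimes_{i\in A}R_{ti}$, with each factor acting on its own qubit. Averaging over the six outcomes returns the state of a single qubit. By linearity, $\E X_{t,S}=\rho_S$ for every $S$.

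A \emph{state array} is an $N\times n$ array of qubit density matrices. The hidden signal and the noise are
\begin{equation}
F_{ti}=\E\,[\,X_{ti}\mid X_{t1},\dots,X_{t,i-1}\,],\qquad W_{ti}=X_{ti}-F_{ti}.
\end{equation}
The matrix $F_{ti}$ is the state of qubit $i$ conditioned on the results for the earlier qubits of the same copy. So $F$ is a state array, and $\|W_{ti}\|_1\le4$. The ordering of the qubits is only a device of the analysis, and the experimenter does not know $F$. Since the rounds are independent, we have the following property.

\begin{itemize}
\item[$(\star)$] Given columns $1,\dots,i-1$ of $X$, column $i$ of $F$ is fixed, and $W_{1i},\dots,W_{Ni}$ are independent with mean zero.
\end{itemize}

Expanding $X=F+W$ gives
\begin{equation}\label{eq:expand}
\rho_S=\sum_{A\subseteq S}\E\,[\,W_{t,A}\otimes F_{t,S\setminus A}\,].
\end{equation}
The term $A=\emptyset$ is a mixture of product states. The other terms are controlled by the next lemma, which is proved in the Appendix.

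\begin{lemma}\label{lem:bias}
For $n\ge2k$ and $1\le a\le k$,
\begin{equation}
\E_S\sum_{A\subseteq S,\ |A|=a}\big\|\E\,[\,W_{t,A}\otimes F_{t,S\setminus A}\,]\big\|_1\le\Big(\frac{33k}{a}\sqrt{\frac kn}\,\Big)^{a}.
\end{equation}
\end{lemma}

We use two standard concentration bounds \cite{McD}. If a function $f$ of $N$ independent variables changes by at most $a$ when one variable is changed, then
\begin{equation}\label{eq:mcd}
\E\,e^{\lambda(f-\E f)}\le e^{\lambda^2Na^2/8},\qquad \Pr[f>\E f+u]\le e^{-2u^2/(Na^2)} .
\end{equation}
By Azuma's inequality, an average of $n$ martingale differences bounded by $a$ exceeds $u$ in absolute value with probability at most $2e^{-nu^2/(2a^2)}$.

\section{Probabilistic Argument}\label{sec:prob}

\subsection{The estimator}

For a state array $H$ and a tuple $s\in[n]^k$, with repetitions allowed, put
\begin{equation}
Y_s(H)=\frac1N\sum_{t=1}^N H_{ts_1}\otimes\cdots\otimes H_{ts_k}.
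\end{equation}
We write $Y_S(H)$ when $s$ lists the elements of $S$. Given a second state array $G$, define $D_s(H;G)=D_1+\dots+D_k$, where
\begin{equation}\label{eq:Dj}
D_j=\frac1N\sum_{t=1}^N G_{ts_1}\otimes\cdots\otimes G_{ts_{j-1}}\otimes(X-H)_{ts_j}\otimes H_{ts_{j+1}}\otimes\cdots\otimes H_{ts_k}.
\end{equation}
Call $H$ \emph{admissible} if, for every state array $G$, the fraction of tuples $s\in[n]^k$ with $\|D_s(H;G)\|_1>\eps/4$ is at most $\delta/8$. This condition refers only to $H$ and the data. The estimator chooses any admissible $H$ and outputs $\hat\rho_S=Y_S(H)$. If there is none, it outputs maximally mixed states.

Any two admissible arrays make nearly the same predictions. To see this, telescope $Y_s(G)-Y_s(H)$ by changing one tensor factor at a time, and write the changed factor as $G-H=(X-H)-(X-G)$. The terms containing $X-H$ add up to $D_s(H;G)$. After reversing the order of the tensor factors, those containing $X-G$ add up to $D_{\bar s}(G;H)$, where $\bar s$ is the reversed tuple. Hence
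\begin{equation}\label{eq:two}
\|Y_s(G)-Y_s(H)\|_1\le\|D_s(H;G)\|_1+\|D_{\bar s}(G;H)\|_1 .
\end{equation}
The main task is therefore to prove the following.

\begin{lemma}\label{lem:adm}
Under the conditions \eqref{eq:main}, the hidden array $F$ is admissible with probability at least $1-\delta/16$.
\end{lemma}

If $D_1,\dots,D_k$ were martingale differences, their sum would have trace norm of order $\sqrt{k2^k/N}$. The difficulty is that $G$ may depend on all of the noise. However, when we average over one index $s_j$, the other $k-1$ columns are described by only $\mathcal{O}(kN)$ numbers, while the average involves $nN$ noise variables. This leaves room for a union bound when $n$ is polynomial in $k$, however large $N$ is.

\subsection{Proof of Lemma~\ref{lem:adm}}

Set
\begin{equation}
L=\log\frac{16}{\delta},\qquad \tau=\frac{\eps}{16\cdot2^k},\qquad \lambda=\frac{16L}{\eps},\qquad b=\frac{4\lambda}{\tau N}+\frac{5\lambda^2}{N},\qquad \eta=\frac{\delta}{32k\lambda}.
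\end{equation}
We may assume $N\ge640k(2^k+L)/\eps^2$, which gives $kb\le\lambda\eps/8$.

\medskip\noindent\textbf{Step 1: A potential.}
For a Hermitian matrix $P$ on $k$ qubits, let $\Phi(P)=\tr\sqrt{P^2+\tau^2\one}$. Then $\Phi(P)\ge\|P\|_1$ and $\Phi(0)=\eps/16$. The gradient $P(P^2+\tau^2\one)^{-1/2}$ has operator norm at most $1$, so $\Phi$ is $1$-Lipschitz in trace norm. If $Q$ is a random Hermitian matrix with mean zero, then
\begin{equation}\label{eq:smooth}
\E\,\Phi(P+Q)\le\tr\sqrt{P^2+\tau^2\one+\E Q^2}\le\Phi(P)+\frac{\E\|Q\|_2^2}{2\tau}.
\end{equation}
Both inequalities use the concavity of $\tr\sqrt{\,\cdot\,}$, first through Jensen's inequality and then through the tangent at $P^2+\tau^2\one$. For $0\le j\le k$, define
\begin{equation}
\psi_j(P)=\min\big\{1,\ \exp\big[\lambda(\Phi(P)-\eps/4)+(k-j)b\big]\big\}.
\end{equation}
Each $\psi_j$ is $\lambda$-Lipschitz in trace norm. Also $\psi_0(0)\le e^{-\lambda\eps/16}=\delta/16$, and $\psi_k(P)=1$ whenever $\|P\|_1>\eps/4$.

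\medskip\noindent\textbf{Step 2: One index, with a fixed context.}
Take $H=F$ in Eqn.~\eqref{eq:Dj} and fix $j$. By a \emph{context} $u$ we mean an assignment of values to the columns of $F$, $G$ and $W$ that occupy the $k-1$ tensor positions other than $j$. We allow any density matrices as entries of $F$ and $G$, and any traceless Hermitian matrices of trace norm at most $4$ as entries of $W$. The contexts form a deterministic set, which is a product of at most $3kN$ three-dimensional balls of radius at most $4$.

Let $P_i(u)$ and $Q_i(u)$ be the values of $D_1+\dots+D_{j-1}$ and of $D_j$ when position $j$ is filled with the actual column $i$ and the other positions are filled from $u$. Then $P_i(u)$ involves column $i$ only through $F$. Moreover, $Q_i(u)$ is the average over $t$ of $W_{ti}$ tensored with fixed density matrices.

Fix $u$ and condition on columns $1,\dots,i-1$ of $X$. By $(\star)$, $P_i(u)$ is fixed, $Q_i(u)$ has mean zero, and $\E\|Q_i(u)\|_2^2\le8/N$. Changing one $X_{ti}$ changes $Q_i(u)$ by at most $6/N$ in trace norm. Eqns.~\eqref{eq:mcd} and \eqref{eq:smooth} give $\E\,e^{\lambda\Phi(P_i+Q_i)}\le e^{\lambda\Phi(P_i)+b}$. It follows that
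\begin{equation}
\xi_i(u)=\psi_j\big(P_i(u)+Q_i(u)\big)-\psi_{j-1}\big(P_i(u)\big)
\end{equation}
has conditional mean at most zero. Changing one $X_{ti}$ changes $\xi_i(u)$ by at most $6\lambda/N$. So for $\kappa\ge0$, the conditional mean of $e^{\kappa\xi_i(u)}$ is at most $e^{5\kappa^2\lambda^2/N}$. Since $\xi_i(u)$ is determined by the first $i$ columns, these bounds multiply. Taking $\kappa=N\eta/(10\lambda)$ yields
\begin{equation}\label{eq:fixedu}
\Pr\Big[\frac1n\sum_{i=1}^n\xi_i(u)>\lambda\eta\Big]\le e^{-nN\eta^2/20}.
\end{equation}

\medskip\noindent\textbf{Step 3: All contexts at once.}
Put $\beta=\eta/(8k^2)$ and choose a $\beta$-net of at most $(9/\beta)^3$ points in each ball. Moving $u$ to the nearest point of the product net changes each $D_l$ by at most $4k\beta$ in trace norm. It therefore changes $\xi_i(u)$ by at most $8\lambda k^2\beta=\lambda\eta$. By a union bound,
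\begin{equation}\label{eq:allu}
\frac1n\sum_{i=1}^n\xi_i(u)\le2\lambda\eta\qquad\text{for every $j$ and every context $u$,}
\end{equation}
except with probability $k\,(72k^2/\eta)^{9kN}e^{-nN\eta^2/20}$. We have $\eta=\eps\delta/(512kL)$, so the condition on $n$ in \eqref{eq:main} makes this probability at most $e^{-N}\le\delta/16$.

\medskip\noindent\textbf{Step 4: Summing over positions.}
Fix data for which \eqref{eq:allu} holds, and any state array $G$. Let $s$ be uniform in $[n]^k$. The indices other than $s_j$ determine a context, and $s_j$ is independent of them. Hence
\begin{equation}
\E_s\,\psi_j(D_1+\dots+D_j)\le\E_s\,\psi_{j-1}(D_1+\dots+D_{j-1})+2\lambda\eta .
\end{equation}
Adding these inequalities gives $\E_s\,\psi_k(D_s(F;G))\le\delta/16+2k\lambda\eta=\delta/8$. By Step 1, $F$ is admissible.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

We compare $Y_S(H)$ with $Y_S(F)$, then with $\E Y_S(F)$, and then with $\rho_S$.

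Suppose $F$ is admissible, so that the estimator finds some admissible $H$. By Eqn.~\eqref{eq:two}, $\|Y_s(H)-Y_s(F)\|_1\le\eps/2$ for all but a fraction $\delta/4$ of the tuples. Since $n\ge k^2$, at least half of the tuples have distinct entries. The same bound therefore holds for all but a fraction $\delta/2$ of the sets $S$.

For fixed $S$, the matrix $Y_S(F)$ is an average of $N$ independent, identically distributed density matrices. So $\E\|Y_S(F)-\E Y_S(F)\|_1\le\sqrt{2^k/N}\le\eps/8$. By Eqn.~\eqref{eq:mcd} with $a=2/N$, this norm exceeds $\eps/4$ with probability at most $e^{-N\eps^2/128}\le\delta/16$.

Finally, Eqn.~\eqref{eq:expand} and Lemma~\ref{lem:bias}, summed as a geometric series, give $\E_S\|\E Y_S(F)-\rho_S\|_1\le66\sqrt{k^3/n}$. By Markov's inequality and \eqref{eq:main}, this norm exceeds $\eps/4$ for at most a fraction $\delta/8$ of the sets.

The three errors add up to $\eps$. Together with Lemma~\ref{lem:adm}, the failure probabilities add up to less than $\delta$.\hfill$\square$

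\section{A Polynomial-Time Protocol for $k=o(n)$}\label{sec:eff}

To make the search efficient, we test only whether the residuals of different rounds are nearly orthogonal. To reach larger $k$, we keep the first few terms of Eqn.~\eqref{eq:expand} rather than just one.

For an array $R$ of traceless Hermitian matrices, define the $N\times N$ Gram matrix
\begin{equation}
K(R)_{tt'}=\frac2n\sum_{i=1}^n\tr(R_{ti}R_{t'i}).
\end{equation}
Let $\mu=40\sqrt{(\log N)/n}$. Call $R$ \emph{incoherent} if $K(R)\preceq17\cdot\one+E$ for some real symmetric matrix $E$ whose entries lie in $[-\mu,\mu]$. The protocol of order $r$ has three steps.

\medskip\noindent\textbf{Step 1:} Perform $N$ random Pauli rounds and form the array $X$.

\medskip\noindent\textbf{Step 2:} Find a state array $G$ such that $X-G$ is incoherent. By taking a Schur complement, this is a semidefinite feasibility problem in $G$ and $E$. It is solved once for all subsystems.

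\medskip\noindent\textbf{Step 3:} Given $S$, output
\begin{equation}\label{eq:T}
T_S(G)=\frac1N\sum_{t=1}^N\ \sum_{A\subseteq S,\ |A|<r}(X-G)_{t,A}\otimes G_{t,S\setminus A}.
\end{equation}
If Step 2 failed, or if $\|T_S(G)\|_1>2$, output zero instead.

\medskip
The analysis rests on the next lemma. Its proof adapts that of the leftover hash lemma with quantum side information \cite{TSSR}, with the choice of columns playing the role of the hash function.

\begin{lemma}\label{lem:hash}
Let $\mu\le1$, let $R^1,\dots,R^r$ be incoherent arrays, and let $\pi_1,\dots,\pi_N$ be any density matrices of dimension $d$. For independent uniform indices $i_1,\dots,i_r\in[n]$,
\begin{equation}
\E\,\Big\|\frac1N\sum_t R^1_{ti_1}\otimes\cdots\otimes R^r_{ti_r}\otimes\pi_t\Big\|_1^2\le2\Big(\frac{18^r d}{N}+\mu^r\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar\pi=\frac1N\sum_t\pi_t$, $\omega=\bar\pi+\one/d$, and $\Gamma_{tt'}=\tr(\pi_t\omega^{-1/2}\pi_{t'}\omega^{-1/2})$. The matrix $\Gamma$ is positive semidefinite and has nonnegative entries. From $\omega\succeq\one/d$ we get $\Gamma_{tt}\le d$, and from $\omega\succeq\bar\pi$ we get $\sum_{t,t'}\Gamma_{tt'}\le N^2$.

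H\"older's inequality gives $\|Z\|_1^2\le(\tr\Omega)\,\|\Omega^{-1/4}Z\Omega^{-1/4}\|_2^2$ for any $\Omega\succ0$. Take $\Omega=\one_{2^r}\otimes\omega$, which has trace $2^{r+1}$. Averaging over the indices bounds the left side of the lemma by
\begin{equation}
\frac2{N^2}\sum_{t,t'}\Gamma_{tt'}\prod_{l=1}^rK(R^l)_{tt'} .
\end{equation}
By the Schur product theorem, this does not decrease when each $K(R^l)$ is replaced by its upper bound $17\cdot\one+E^l$. The product is then at most $18^r$ for $t=t'$, and at most $\mu^r$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
The last clause of Step 3 keeps the error at most $3$, and replacing a matrix of trace norm above $2$ by zero only reduces its error. We may thus assume that the right side of \eqref{eq:eff} is below $3$. Since $k\le2\log N$, for large $C$ this implies $\mu\le1$ and $33(k/r)\sqrt{k/n}\le1/2$.

The diagonal entries of $K(W)$ are at most $16$. By $(\star)$, each off-diagonal entry is an average of $n$ martingale differences bounded by $16$. By Azuma's inequality, all of them lie in $[-\mu,\mu]$ except with probability $N^2e^{-n\mu^2/512}\le1/N$. That exceptional event contributes at most $3/N$ to the expected error. Outside it, $G=F$ satisfies the constraint of Step 2 with $16$ in place of $17$. The bounded feasible set then contains a ball of inverse polynomial radius, so the ellipsoid method finds a feasible $G$ in polynomial time. Step 3 takes time $N2^{\mathcal{O}(k)}=\mathrm{poly}(N)$.

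We first compare $T_S(G)$ with $T_S(F)$. List $S$ in random order, and replace $F$ by $G$ at one position $j$ after another. For a set $A$ of positions with $j\notin A$ and $|A|\le r-2$, the changes in the terms $A$ and $A\cup\{j\}$ of Eqn.~\eqref{eq:T} cancel. Only the terms with $j\notin A$ and $|A|=r-1$ remain, and they have the factor $G-F=W-(X-G)$ at position $j$. So $T_S(G)-T_S(F)$ is a signed sum of $2k\binom{k-1}{r-1}$ terms. Each has $r$ factors from incoherent arrays and $k-r$ factors from state arrays.

In one such term, fix the indices of the state factors. The other $r$ indices are uniform on a set of at least $(n/2)^r$ tuples, so Lemma~\ref{lem:hash} applies with an extra factor $2^r$. Therefore
\begin{equation}\label{eq:e1}
\E_S\|T_S(G)-T_S(F)\|_1\le2k\binom{k-1}{r-1}\Big[2^{r+1}\Big(\frac{18^r2^k}{N}+\mu^r\Big)\Big]^{1/2}.
\end{equation}

Next, $T_S(F)$ is an average of $N$ independent, identically distributed matrices. Each has trace norm, and hence $2$-norm, at most $\sum_{a<r}\binom ka4^a\le(4ek/r)^r$. So
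\begin{equation}\label{eq:e2}
\E\|T_S(F)-\E T_S(F)\|_1\le(4ek/r)^r\sqrt{2^k/N}.
\end{equation}
Finally, Eqn.~\eqref{eq:expand} and Lemma~\ref{lem:bias}, summed over $a\ge r$, give
\begin{equation}\label{eq:e3}
\E_S\|\E T_S(F)-\rho_S\|_1\le2\,(33k/r)^r(k/n)^{r/2}.
\end{equation}
We have $k\binom{k-1}{r-1}\le r(ek/r)^r$ and $(k/n)^{1/2}\le(2\log N/n)^{1/4}$. Adding \eqref{eq:e1}--\eqref{eq:e3} proves the theorem.
\end{proof}

Now fix $\eps$ and suppose that $k\to\infty$ and $k/n\to0$. With $C$ as in Eqn.~\eqref{eq:eff}, choose
\begin{equation}
r=\big\lceil2Ck(k/n)^{1/4}+\log_2(6/\eps)\big\rceil,\qquad N=\big\lceil36\,\eps^{-2}(Ck/r)^{2r}\,2^k\big\rceil .
\end{equation}
Then $r=o(k)$ and $N=2^{k+o(k)}$, so eventually $\log N\le k$. Each term of \eqref{eq:eff} is then at most $\eps/6$, and Markov's inequality shows that the protocol is $(\eps,1/3)$-accurate. Together with Theorem~\ref{thm:lower}(a), this proves the ``if'' part of Theorem~\ref{thm:iff}.

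\section{Lower Bounds}\label{sec:lower}

We use Assouad's method \cite{Tsybakov}. In each construction the state depends on independent uniform signs. We show that an accurate protocol guesses a random one of these signs with probability above $0.6$, and then bound the effect of flipping that sign. If a flip changes the outcome distribution of one round by $\chi^2$-divergence $\chi^2$, then by Pinsker's inequality $N$ rounds distinguish the two cases with success probability at most
\begin{equation}\label{eq:pinsker}
\tfrac12+\sqrt{N\chi^2/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $M=\lceil2^k/200\rceil$, $\gamma=10^5\eps$ and $\theta=\gamma/\sqrt k$. Draw independent uniform words $x_1,\dots,x_M\in\{0,1\}^n$ and signs $z_{mi}$, and let
\begin{equation}
\rho=\frac{\one}{2^{n+1}}+\frac1{2M}\sum_{m=1}^M|\phi_m\rangle\langle\phi_m|,\qquad
|\phi_m\rangle=\bigotimes_{i=1}^n\big(\cos\theta\,|x_{mi}\rangle+z_{mi}\sin\theta\,|1-x_{mi}\rangle\big).
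\end{equation}
We are given the words and $S$, and try to guess the $kM$ signs with $i\in S$. From now on $x_m$ denotes the restriction to $S$, and $x_m^i$ is that string with bit $i$ flipped.

On $S$, the vector $|\phi_m\rangle$ equals $|x_m\rangle+\theta\sum_{i\in S}z_{mi}|x_m^i\rangle$ up to an error of norm $\mathcal{O}(\gamma^2)$. Thus, in trace norm,
\begin{equation}\label{eq:lin}
\rho_S=\rho^0+\frac{\theta}{2M}B(z)+\mathcal{O}(\gamma^2),\qquad
B(z)=\sum_{m}\sum_{i\in S}z_{mi}J_{mi},\qquad J_{mi}=|x_m\rangle\langle x_m^i|+|x_m^i\rangle\langle x_m|,
\end{equation}
where $\rho^0$ does not depend on the signs.

Call $(m,i)$ \emph{clean} if no other word restricts to $x_m$ or to $x_m^i$. This fails with probability at most $2(M-1)/2^k\le0.01$. For a clean pair, the two entries of $B(z)$ joining $x_m$ and $x_m^i$ equal $z_{mi}$, and different clean pairs use different entries.

Call $z$ \emph{regular} if $\tr B(z)^4\le900k^2M$. To bound this trace, note that $V_m=\sum_iJ_{mi}^2$ is diagonal, with the entry $k$ at $x_m$ and $1$ at each of its $k$ neighbors. So $\tr V_m^2\le2k^2$, and $\E\tr(V_mV_{m'})=4k^2/2^k$ for $m\ne m'$. Pairing the signs and using $\tr(JJ'JJ')\le\tr(J^2J'^2)$ gives
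\begin{equation}
\E\tr B(z)^4\le3\,\E\tr\Big(\sum_mV_m\Big)^2\le9k^2M .
\end{equation}
Hence $z$ is regular with probability at least $0.99$.

Our guess is the regular $\hat z$ for which $B(\hat z)$ is closest in trace norm to $(2M/\theta)(\hat\rho_S-\rho^0)$, or an arbitrary vector if none is regular. Suppose $z$ is regular and $\|\hat\rho_S-\rho_S\|_1\le\eps$. By Eqn.~\eqref{eq:lin}, the difference $\Delta=B(\hat z)-B(z)$ satisfies
\begin{equation}
\|\Delta\|_1\le4\sqrt k\,M\big(10^{-5}+\mathcal{O}(\gamma)\big)\le10^{-4}\sqrt k\,M
\end{equation}
when $\eps_0$ is small enough. Also $\|\Delta\|_4^4\le16\cdot900\,k^2M$. H\"older's inequality gives $\|\Delta\|_2^2\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{4/3}\le0.08\,kM$. Each wrongly guessed clean sign contributes $8$ to $\|\Delta\|_2^2$, so there are at most $0.01\,kM$ of them. The expected fraction of correct signs is therefore at least $2/3-0.03>0.6$.

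For part (a), flipping $z_{mi}$ replaces $|\phi_m\rangle$ by a vector having overlap $\cos2\theta$ with it. By joint concavity, the root fidelity between the two global states is at least $1-\theta^2/M$. By the Fuchs--van de Graaf inequality, no measurement on $N$ copies distinguishes them with success probability above $\frac12+\frac12\sqrt{2N\theta^2/M}$. Hence $N\ge M/(50\theta^2)\ge c\,k2^k/\eps^2$.

For part (b), the flip changes $\rho_S$ by $\pm\frac{\sin2\theta}{2M}\sigma^x_i$, tensored with pure states on the other $k-1$ qubits. A product $|e\rangle$ of Pauli eigenstates on $S$ is observed with probability $3^{-k}\langle e|\rho_S|e\rangle\ge6^{-k}/2$. Over the six outcomes of one qubit, $\sum_e\langle e|\sigma^x|e\rangle^2=2$, and $\sum_e|\langle e|\phi\rangle|^4=2$ for every pure state $\phi$. So the data on $S$ have
\begin{equation}
\chi^2\le2\cdot6^k\cdot9^{-k}\,\frac{\theta^2}{M^2}\,2^k=\mathcal{O}(\theta^2/3^k).
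\end{equation}
Eqn.~\eqref{eq:pinsker} now gives $N\ge c\,k3^k/\eps^2$.\hfill$\square$

\subsection{Subsystems of linear size}

It remains to prove the ``only if'' part of Theorem~\ref{thm:iff}. Pass to a subsequence on which $k\ge\alpha n$ for a fixed $\alpha>0$. We use words which are easy to tell apart from $k$ noiseless bits, but hard to tell apart from $n$ noisy ones.

Choose $\beta>0$ with $\beta^{\alpha/2}\le1/10$ and $9^\beta\le2^{\alpha/2}$, and put $\ell=\lfloor\beta n\rfloor$. Form $\lfloor2^k/(100\cdot9^\ell)\rfloor$ independent families of words. Each family has a uniform center in $\{0,1\}^n$ and $9^\ell$ words, each obtained from the center by flipping an independent uniform set of $\ell$ bits. For large $k$, the total number $M$ of words lies between $2^k/200$ and $2^k/100$. Encode bits in the eigenbasis of $\sigma^x+\sigma^y+\sigma^z$, and set
\begin{equation}
\rho=\sum_{m=1}^M\frac{2+z_m}{4M}\,|x_m\rangle\langle x_m|+\nu\,\frac{\one}{2^n},
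\end{equation}
where $\nu\in[1/4,3/4]$ makes the trace one.

Call a word \emph{clean} if no other word agrees with it on $S$. A word from another family does so with total probability at most $0.01$. With probability $1-o(1)$, at least $\alpha\ell/2$ of a word's flips lie in $S$. A given sibling shares all of those flips with probability at most $\beta^{\alpha\ell/2}\le10^{-\ell}$. So each word is clean with probability at least $0.99-o(1)$.

Guess $z_m$ by comparing the corresponding diagonal entry of $\hat\rho_S$ with $1/(2M)$. Each wrong guess for a clean word contributes at least $0.24/M$ to the $\ell_1$ error of the diagonal, which is at most the trace-norm error. For $\eps\le0.002$, the expected fraction of correct signs is thus at least $2/3-0.02-o(1)>0.6$.

In this encoding, all three Pauli measurements return the bit flipped with the same probability $p=(1-1/\sqrt3)/2$. The choice of basis carries no information. Let $P_m$ be the law of the noisy copy of $x_m$, and let $U$ be the uniform law. Flipping $z_m$ changes the outcome law by $\pm(P_m-U)/(2M)$. That law is at least $U/4$, and also at least $\sum_{m'}P_{m'}/(4M)$, where the sum runs over the family of $m$. Hence
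\begin{equation}
\chi_m^2\le\frac{g_m}{M}+\frac1{M^2},\qquad g_m=\sum_y\frac{P_m(y)^2}{\sum_{m'}P_{m'}(y)} .
\end{equation}
Let $P_0$ be the law of the noisy copy of the family's center. Since $p(1-p)=1/6$, we have $p^2/(1-p)+(1-p)^2/p=3$, and so $\sum_yP_m(y)^2/P_0(y)=3^\ell$. Summing over one family and using the Cauchy--Schwarz inequality,
\begin{equation}
\sum_mg_m\le\sum_y\Big(\sum_mP_m(y)^2\Big)^{1/2}\le\Big(\sum_m\sum_y\frac{P_m(y)^2}{P_0(y)}\Big)^{1/2}=9^\ell\,3^{-\ell/2}.
\end{equation}
The average of $\chi_m^2$ is therefore at most $2\cdot3^{-\ell/2}/M$. Eqn.~\eqref{eq:pinsker} and concavity give $N\ge c\,2^k3^{\ell/2}$. As $\ell\ge\beta k-1$, this is not $2^{k+o(k)}$.\hfill$\square$

\section{Experimental Prospects}

Both estimators work on the data that randomized measurement experiments already collect. They need no entangling gates and no adaptive choice of settings, and $k$ can be chosen after the experiment. Averaging over $S$ also has an operational meaning. Consider any observable $\binom nk^{-1}\sum_SO_S$ in which each $O_S$ acts on $S$ and has operator norm at most one. Its predicted value is off by at most $\E_S\|\hat\rho_S-\rho_S\|_1$. This holds for all such observables simultaneously, including ones selected after looking at the data.

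There are two limitations. First, we have not optimized the constants, and the sizes $n$ that our proofs require are far beyond present devices. We claim no numerical saving for a system of a thousand qubits.

Second, the exceptional subsystems may be the ones of interest. The estimates in Theorem~\ref{thm:main} are separable, so a marginal that is far from separable must belong to the exceptional fraction. This is consistent because monogamy makes such marginals rare when $n\gg k^3$. To characterize a prescribed subsystem, such as a pair of neighbors, one should still apply the usual estimator to the same data. The estimator of higher order does capture entanglement. For $n/2$ Bell pairs, a random subsystem contains about $k^2/(2n)$ complete pairs. When $\sqrt n\ll k\ll n$ it is typically entangled, and Theorem~\ref{thm:eff} still reconstructs it from $2^{k+o(k)}$ rounds.

\section{Summary and Discussion}

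Cotler and Wilczek argued that the overlap between subsystems is a resource. We have shown that for typical subsystems it lowers the exponential cost in $k$, as well as the cost in $n$. When $n$ is a large enough polynomial in $k/\eps$ and $\eps$ is small, learning all but a small fixed fraction of the marginals takes $\Theta(k2^k/\eps^2)$ copies. Parallel single-qubit measurements attain this rate, so the hierarchy $10^k$, $8^k$, $4^k$ of ordinary tomography collapses for this task.

Three questions remain open. Can the optimal factor $k$ be attained in polynomial time? What is the smallest $n$ for which the rate of Theorem~\ref{thm:main} holds? Finally, the obstruction for $k$ proportional to $n$ concerns random Pauli measurements only. It would be interesting to know whether collective measurements keep the base $2$ up to some constant ratio $k/n$.

\section*{Appendix: Application of a Matrix Martingale Inequality}

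Here we prove Lemma~\ref{lem:bias}. The argument is a martingale version of the matrix hypercontractive bound of Ben-Aroya, Regev and de Wolf \cite{BRW}. For a random matrix $Z$, write $\|Z\|_{(q)}=(\E\|Z\|_q^q)^{1/q}$. We use the following inequality of Ricard and Xu \cite{RX}; see also \cite[Proposition 4.3 and Eqn.~(4.5)]{HNTW}. For $q\ge2$ and any sequence of matrix martingale differences $\Delta_i$,
\begin{equation}\label{eq:RX}
\Big\|\sum_i\Delta_i\Big\|_{(q)}^2\le(q-1)\sum_i\|\Delta_i\|_{(q)}^2 .
\end{equation}

We work with one round and drop the index $t$. Write $W_i=w_i\cdot\sigma/2$, so that $|w_i|\le4$. For $\alpha\in\{x,y,z\}^A$, let $w_A^\alpha=\prod_{i\in A}w_i^{\alpha_i}$. We claim that for any fixed matrices $O_{A\alpha}$,
\begin{equation}\label{eq:chaos}
Z=\sum_{|A|=a}\sum_\alpha w_A^\alpha\,O_{A\alpha}\qquad\text{satisfies}\qquad\|Z\|_{(q)}^2\le(16q)^a\sum_{A,\alpha}\|O_{A\alpha}\|_q^2 .
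\end{equation}
This is trivial for $a=0$. For $a\ge1$, group the terms by the largest element $i$ of $A$. This writes $Z=\sum_i\Delta_i$ with $\Delta_i=\sum_{\zeta\in\{x,y,z\}}w_i^\zeta Z_{i\zeta}$, where $Z_{i\zeta}$ has the same form with degree $a-1$ and involves only indices below $i$. The $\Delta_i$ are martingale differences. Pointwise, $\|\Delta_i\|_q^2\le16\sum_\zeta\|Z_{i\zeta}\|_q^2$. The triangle inequality in $L_{q/2}$ then gives $\|\Delta_i\|_{(q)}^2\le16\sum_\zeta\|Z_{i\zeta}\|_{(q)}^2$. Eqn.~\eqref{eq:RX} and induction prove the claim.

Now fix a set $V$ of size $k-a$. There are $m=\binom{n-k+a}{a}$ sets $A$ of size $a$ disjoint from it. Expanding $W_A$ in Pauli matrices gives
\begin{equation}
\big\|\E[W_A\otimes F_V]\big\|_1\le\sum_\alpha\big\|\E[w_A^\alpha F_V]\big\|_1=\sum_\alpha\E\big[w_A^\alpha\tr(O_{A\alpha}F_V)\big]
\end{equation}
for suitable fixed Hermitian matrices $O_{A\alpha}$ of operator norm at most one. Form $Z$ from these matrices, with $O_{A\alpha}=0$ when $A$ meets $V$. Since $F_V$ is always a density matrix, $\E\tr(ZF_V)\le\|Z\|_{(q)}$, whatever the dependence between $F_V$ and $Z$. Choose $q=2k/a\ge2$, so that $\|O_{A\alpha}\|_q^2\le2^{2k/q}=2^a$. There are $3^am$ coefficients, and Eqn.~\eqref{eq:chaos} gives
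\begin{equation}
\frac1m\sum_A\big\|\E[W_A\otimes F_V]\big\|_1\le\frac{(192k/a)^{a/2}}{\sqrt m}.
\end{equation}
Choosing $S$ and then $A\subseteq S$ uniformly is the same as choosing $V$ and then $A$ uniformly. So the quantity in Lemma~\ref{lem:bias} is at most $\binom ka$ times this bound. Using $\binom ka\le(ek/a)^a$ and $\binom ka/m\le(2k/n)^a$, it is at most
\begin{equation}
\Big(\frac{384e\,k^3}{a^2n}\Big)^{a/2}\le\Big(\frac{33k}{a}\sqrt{\frac kn}\,\Big)^a ,
\end{equation}
as required.\hfill$\square$

\end{document}
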